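# Optimal Accuracy for Differentially Private Margins of Multi-dimensional Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Fienberg and Rinaldo bounded the $L_1$ error of an $\epsilon$-differentially private mechanism that releases consistent margins of a non-binary contingency table. We improve their bound for every table format and every collection of margins. We then determine the smallest error that any mechanism can guarantee, up to absolute constants, in two settings. The first is an arbitrary collection of margins, when the number of categories of each variable is at least a fixed power of the logarithm of the number of cells. The second is the collection of all $r$-way margins of a $q^k$ table, for all $q$, $k$ and $r$. The constants do not depend on the order of the margins, which may be comparable to the number of variables.

**Keywords and phrases:** Consistent margins; Fourier coefficients; Minimax lower bounds; Pure differential privacy; Risk-Utility trade-off.

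## 1 Introduction

Statistical agencies seldom publish a multi-way table in full. They publish margins, from which users can fit log-linear models. Barak et al. [1] showed how to release margins of a binary table under differential privacy so that they come from a non-negative integer table. Yang, Fienberg and Rinaldo [19] extended the method and its error bound to non-binary tables, and found in experiments that the noise was often too large for inference. To tell how much of this noise is necessary, one needs matching upper and lower bounds.

Hardt and Talwar [12] and Bhaskara et al. [2] approximated the optimal Euclidean error for general linear queries within polylogarithmic factors. Cormode et al. [7] tuned the noise on the Fourier coefficients of a table. For binary tables, Steinke and Ullman [17] attained the optimal maximum error for one-way margins, and Nikolov [15] the optimal average error for two-way margins; see also Chen et al. [6]. The lower bounds of d'Orsi et al. [9] for higher moments have constants that depend on the order. Fitzsimons [11] and Zou [20] attained the square-root rate for general queries, a guarantee that grows with the sample size when expressed in counts. Xiao et al. [18] and Lebeda et al. [14] found the best Gaussian noise for margins, but Gaussian noise does not give $\epsilon$-differential privacy.

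In this paper we study the guarantee considered in [19]. It bounds the $L_1$ error of all margins at once, with probability $1-\delta$, whatever the sample size. Theorem 1 improves the bound of [19] in full generality. Theorems 2 and 3 show that, for variables with many categories, the optimal error for *every* collection of margins is given by an explicit concave program with one unknown per margin. Theorem 4 shows that the optimal error for all $r$-way margins of a $q^k$ table is, up to absolute constants,

$$\frac1\epsilon\left[\sum_{j=0}^r(q-1)^j\sqrt{\binom kj\binom rj}\cdot\sqrt{\min\Big\{\binom kr,\ 1+(k-r)\log\Big(1+\frac{q(k-r)}k\Big)\Big\}}+\log\frac1\delta\right].$$

To our knowledge, no bounds that are sharp uniformly in the order of the margins were previously known.

Sections 2 to 4 set up the problem. Section 5 constructs the mechanisms, and Section 6 proves their optimality. Section 7 states what remains open.

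## 2 Differential Privacy

Two databases are neighbors if one is obtained from the other by adding a record.

**Definition 1 ([10]).** *A mechanism $K$ is $\epsilon$-differentially private if $P(K(f)\in S)\le e^\epsilon P(K(f')\in S)$ for all neighbors $f,f'$ and all measurable sets $S$.*

If neighbors instead differ by the replacement of a record, our mechanisms remain private with $2\epsilon$ in place of $\epsilon$.

## 3 Notation for Contingency Tables

There are $k$ variables, and the $j$-th has $k_j\ge2$ categories. The cells form the group $\Omega=\prod_j\mathbb Z_{k_j}$. A table $f\in\mathbb R^\Omega$ has non-negative integer entries, and $e_x$ is the table with a single record in cell $x$. For $T\subseteq[k]$, put $\Omega_T=\prod_{j\in T}\mathbb Z_{k_j}$ and $d_T=|\Omega_T|$.

Let $\mathcal A$ be a collection of non-empty sets covering $[k]$, none of which contains another. Write $f_\alpha$ for the $\alpha$-margin of $f$, and put $f_{\mathcal A}=(f_\alpha)_{\alpha\in\mathcal A}$ and $D=\max_\alpha d_\alpha$. We measure error in the norm $\|z\|=\max_{\alpha\in\mathcal A}\|z_\alpha\|_1$.

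For a frequency $\omega\in\Omega$, let $\chi_\omega(x)=\exp(2\pi i\sum_j\omega_jx_j/k_j)$ and $\hat f(\omega)=\sum_xf(x)\overline{\chi_\omega(x)}$. Write $\omega\preceq\alpha$ if the support of $\omega$ lies in $\alpha$. Let $\mathcal B$ be the set of $\omega$ with $\omega\preceq\alpha$ for some $\alpha\in\mathcal A$. Parseval's identity gives

$$\|f_\alpha\|_1^2\le d_\alpha\|f_\alpha\|_2^2=\sum_{\omega\preceq\alpha}|\hat f(\omega)|^2.\tag{1}$$

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,c',C$ denote positive absolute constants.

## 4 The Risk-Utility Trade-off

**Definition 2.** *$\mathrm{Err}(\epsilon,\delta)$ is the infimum of all $E$ for which some $\epsilon$-differentially private mechanism, given any table $f$, returns a non-negative integer table $w$ with $P(\|w_{\mathcal A}-f_{\mathcal A}\|\le E)\ge1-\delta$.*

Let $N=\sum_Sd_S$, where $S$ ranges over the subsets of members of $\mathcal A$. Note that $|\mathcal B|\le N$. Theorem 3 of [19] states the bound $2\epsilon^{-1}(d_\alpha/|\Omega|)N\log(N/\delta)+N$ for the error of the $\alpha$-margin.

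That statement omits a normalization: a cell of $f_\alpha$ equals $|\Omega|/d_\alpha$ times a sum of $2^{|\alpha|}$ Efron-Stein components. As printed, it conflicts with Theorem 4 below for $q=2$, $r=1$, large $k$ and small $\epsilon$. With these factors restored, the bound has order

$$2^{|\alpha|}\frac N\epsilon\log\frac N\delta+N,\tag{2}$$

and this is the form with which we compare.

We express our general bound through

$$\Gamma^2=\min_a\max_{\alpha\in\mathcal A}\sum_{\omega\preceq\alpha}\frac1{a_\omega},\qquad\lambda=1+\log\frac{D|\Omega|}{\Gamma^2},$$

where $a$ ranges over probability vectors on $\mathcal B$. Weighting the frequencies in this way is the method used for Gaussian noise in [14,18]. The Cauchy-Schwarz inequality and the uniform choice of $a$ give $D^2\le\Gamma^2\le D|\mathcal B|$, so $\lambda\ge1$.

## 5 Differential Privacy Mechanisms for Contingency Tables

A *noise* is a random vector $Z=(Z_\alpha)$ with a density $p$ on a linear space containing every $f_{\mathcal A}$. We call it *$\epsilon$-private* if $p(z\pm(e_x)_{\mathcal A})\le e^\epsilon p(z)$ for all $z$ and $x$. In that case the release of $f_{\mathcal A}+Z$ is $\epsilon$-differentially private.

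**Lemma 1.** *If an $\epsilon$-private noise satisfies $P(\|Z\|\le U)\ge1/2$, then $\mathrm{Err}(2\epsilon,\delta)\le2U+2\epsilon^{-1}\log(2/\delta)$.*

*Proof.* Let $Z'$ have density proportional to $p(z)e^{-\epsilon\|z\|}$. It is $2\epsilon$-private because $\|(e_x)_{\mathcal A}\|=1$. The normalizing constant is at least $e^{-\epsilon U}/2$, so $P(\|Z'\|>U+u)\le2e^{-\epsilon u}$. Return a table $w$ that minimizes $\|w_{\mathcal A}-(f_{\mathcal A}+Z')\|$. Since $f$ is a candidate, $\|w_{\mathcal A}-f_{\mathcal A}\|\le2\|Z'\|$. ∎

Let $\mathrm{DL}(\gamma)$ be the law on $\mathbb Z$ with weights proportional to $e^{-\gamma|u|}$. For $\gamma\ge2$, summing the series shows that

$$\mathbb Eu^2\le\mathbb Eu^4\lesssim e^{-\gamma},\qquad\log\mathbb Ee^{\pm u}\lesssim e^{-\gamma}.\tag{3}$$

The next lemma is a lattice form of the smoothing principle of Zou [20]. That principle says that a rare perturbation turns a lower bound on the curvature of a log-likelihood into a bound on its slope.

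**Lemma 2.** *Let $G$ be a standard Gaussian vector in a Euclidean space, let $v_1,\dots,v_n$ be fixed vectors, and let $u_i\sim\mathrm{DL}(\gamma_i)$, all independent. The density $p$ of $G+\sum_iu_iv_i$ satisfies, for all real $c_i$,*

$$p\Big(z+\sum_ic_iv_i\Big)\le p(z)\exp\Big(\sum_i|c_i|\big(\gamma_i+|v_i|^2/2\big)\Big).$$

*Proof.* The function $\log p(z)+|z|^2/2$ is the logarithm of a Laplace transform, so it is convex. Shifting $u_i$ by one gives $p(z\pm v_i)\le e^{\gamma_i}p(z)$. Hence

$$\pm\langle\nabla\log p(z),v_i\rangle\le\log\frac{p(z\pm v_i)}{p(z)}+\frac{|v_i|^2}2\le\gamma_i+\frac{|v_i|^2}2.$$

Now integrate the gradient along a segment. ∎

### 5.1 A Mechanism for Arbitrary Tables

**Theorem 1.** *For all $k_1,\dots,k_k$, all $\mathcal A$, all $\epsilon>0$ and all $\delta\in(0,1)$,*

$$\mathrm{Err}(\epsilon,\delta)\lesssim\frac{\min\{|\mathcal B|,\ \Gamma\sqrt\lambda\}+\log(1/\delta)}\epsilon.$$

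*Proof.* We construct three noises on $X=\{f_{\mathcal A}:f\in\mathbb R^\Omega\}$, a space of dimension $|\mathcal B|$, and apply Lemma 1.

(a) The density proportional to $e^{-\epsilon\|z\|}$ is $\epsilon$-private and has $\mathbb E\|Z\|=|\mathcal B|/\epsilon$. This is the norm mechanism of [12].

For the other two noises, symmetrize an optimal $a$ and average it with the uniform vector. We then have

$$a_{-\omega}=a_\omega\ge\frac1{2|\Omega|},\qquad\sum_{\omega\preceq\alpha}\frac1{a_\omega}\le2\Gamma^2.$$

Give $X$ the Euclidean norm $|f_{\mathcal A}|^2=\sum_{\mathcal B}a_\omega|\hat f(\omega)|^2$, in which each $v_x=(e_x)_{\mathcal A}$ is a unit vector.

(b) Let $G$ be standard Gaussian on $X$, and let $u\in\mathbb Z^\Omega$ have independent $\mathrm{DL}(2\lambda)$ entries. Put

$$Z=\frac{2\sqrt\lambda}\epsilon G+\frac{4\lambda}\epsilon u_{\mathcal A}.$$

Lemma 2, with the vectors $2\sqrt\lambda v_x$ and the coefficient $\epsilon/(4\lambda)$, shows that $Z$ is $\epsilon$-private.

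By (1) and translation invariance, each cell of $G_\alpha$ has variance at most $2\Gamma^2/d_\alpha^2$. Each cell of $u_\alpha$ is a sum of $n=|\Omega|/d_\alpha$ independent terms, and $ne^{-2\lambda}\le e^{-\lambda}\Gamma^2/d_\alpha^2$. By (3) and $\Gamma\ge d_\alpha$, its fourth moment is $\lesssim e^{-\lambda}(\Gamma/d_\alpha)^4$. Therefore, for every value of $\lambda$,

$$\mathbb EZ_\alpha(x_\alpha)^4\lesssim\Big(\frac{\Gamma\sqrt\lambda}{\epsilon d_\alpha}\Big)^4.\tag{4}$$

Suppose now that $\lambda\le\frac1{10}\log|\Omega|$. We have

$$|\mathcal B|\le D\sum_{\omega\in\Omega}\frac1{d_{\operatorname{supp}\omega}}=D\prod_j\Big(2-\frac1{k_j}\Big)\le D|\Omega|^{0.6}.$$

Thus $D|\Omega|^{0.9}\le\Gamma^2\le D^2|\Omega|^{0.6}$. It follows that $D\ge|\Omega|^{0.3}$ and $\Gamma\ge|\Omega|^{0.6}$.

Clip the entries of $u$ at $\pm\log|\Omega|$. This changes $u$ with probability at most $2/|\Omega|\le2e^{-10}$ and preserves the moment bounds. Both parts of $Z_\alpha$ therefore have expected $L_1$ norm $\lesssim\Gamma\sqrt\lambda/\epsilon$. By (1), $\|G_\alpha\|_1$ is a $\sqrt{2|\Omega|}$-Lipschitz function of $G$.

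Apply Gaussian concentration to the first part, the bounded differences inequality to the second, and a union bound over the at most $|\Omega|$ margins. With probability at least $3/4$, all these norms exceed their means by at most

$$C\epsilon^{-1}|\Omega|^{1/2}\log^{5/2}|\Omega|\lesssim\Gamma/\epsilon.$$

Hence $\|Z\|\lesssim\Gamma\sqrt\lambda/\epsilon$ with probability at least $1/2$.

(c) Suppose that $\lambda>\frac1{10}\log|\Omega|$. We start from bounded noise, as in Dagan and Kur [8], and enlarge it by an envelope similar to that of [11].

Use the orthonormal coordinates $\sqrt{a_\omega}\hat f(\omega)$ when $\omega=-\omega$, and the real and imaginary parts of $\sqrt{2a_\omega}\hat f(\omega)$ for each remaining pair $\pm\omega$. Then $\sum_i\max_x(v_x)_i^2\le2$. Let

$$p_0(\xi)=\prod_i\frac1\sigma\cos^2\frac{\pi\xi_i}{2\sigma}\quad\text{on }[-\sigma,\sigma]^{|\mathcal B|},\qquad\sigma=\frac{4\pi\sqrt{\log(2|\Omega|)}}\epsilon.$$

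By (1), $\|\xi\|\le\sqrt2\sigma\Gamma$ on this cube. Under $p_0$, the coordinates of $\nabla\log p_0$ are independent and symmetric, with variance $\pi^2/\sigma^2$. Condition on their absolute values and use the maximal inequality for sums of random signs. This gives

$$\mathbb E\max_x|\langle\nabla\log p_0,v_x\rangle|\le\frac{2\pi\sqrt{\log(2|\Omega|)}}\sigma=\frac\epsilon2.\tag{5}$$

Let $\mathcal K$ be the convex hull of the vectors $\pm v_x$. For $t\ge0$ put $p_t(\xi)=\max_{v\in t\mathcal K}p_0(\xi-v)$ and $M(t)=\int p_t\ge1$. The function $p_t(\xi)$ is jointly log-concave in $(t,\xi)$. Marginals of log-concave functions are log-concave [16], so $M$ is log-concave. Since $p_0$ is continuously differentiable with compact support, $M'(0+)$ equals the left side of (5). Hence $M(t)\le e^{\epsilon t/2}$.

Take the density proportional to $\sum_{t=0}^\infty e^{-\epsilon t}p_t$. It is $\epsilon$-private because $p_t(\xi\pm v_x)\le p_{t+1}(\xi)$. The terms with $t>3/\epsilon$ have total probability at most $2e^{-3/2}<1/2$. The others are supported where $\|\xi\|\le\sqrt2\sigma\Gamma+3/\epsilon\lesssim\Gamma\sqrt\lambda/\epsilon$. ∎

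**Remarks**

1. The term $|\mathcal B|$ is due to [12]. We include it so that the bound is never larger than a constant times (2).
2. The term $\Gamma\sqrt\lambda$ can be exponentially smaller than $|\mathcal B|$, as Example 2 will show.

### 5.2 A Mechanism for Tables with Many Categories

Put $\Lambda=1+\log|\Omega|$. We say that the variables have *many categories* if $k_j\ge\Lambda^6$ for all $j$. In this case $k_j>23$, so $\Lambda\ge3k$, and

$$\sum_{U\subseteq[k]}d_U^{-1/6}\le2,\qquad\sum_{U\ne\emptyset}d_U^{-1}\le\Lambda^{-5},\qquad\prod_{j\in U}(k_j-1)\ge d_U/2.\tag{6}$$

Let $\mathcal T$ consist of the sets $T\subseteq[k]$ that contain a member of $\mathcal A$. For $T\in\mathcal T$, let $d_T^*$ be the largest $d_\alpha$ with $\alpha\in\mathcal A$ and $\alpha\subseteq T$. Put $h_T=1+\log(d_T/d_T^*)$. For weights $y$ on $\mathcal A$, write $y(T)=\sum_{\alpha\subseteq T}y_\alpha$. Define

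$$\Psi=\max\Big\{\sum_{\alpha\in\mathcal A}d_\alpha\sqrt{y_\alpha}\ :\ y\ge0,\ \ y(T)\le h_T\text{ for all }T\in\mathcal T\Big\}.$$

Let $R^2=\sum_\alpha d_\alpha^2$. The weights $d_\alpha^2/R^2$ are feasible, so $\Psi\ge R$.

**Lemma 3.** *There are feasible weights $y$ and numbers $\nu_T\ge0$ such that*

$$\sqrt{y_\alpha}\sum_{T\supseteq\alpha}\nu_T=d_\alpha,\qquad\sum_T\nu_Th_T\le2\Psi,\qquad y_\alpha\le\frac{\Lambda^2d_\alpha^2}{R^2},\qquad\sum_\alpha d_\alpha\sqrt{y_\alpha}\ge\frac\Psi2.$$

*Proof.* A maximizer $y^*$ is strictly positive, since the square root has infinite slope at zero. The Karush-Kuhn-Tucker conditions give $\nu\ge0$, supported on tight constraints, with $\nu(\alpha):=\sum_{T\supseteq\alpha}\nu_T=d_\alpha/\sqrt{y^*_\alpha}$. Thus $\sum_T\nu_Th_T=\sum_\alpha\nu(\alpha)y_\alpha^*=\Psi$.

Increase $\nu_{[k]}$ by $R/\Lambda$, and set $y_\alpha=(d_\alpha/\nu(\alpha))^2\le y^*_\alpha$. Since $h_{[k]}\le\Lambda$, the first three claims follow. The last follows from

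$$\Psi^2\le\sum_\alpha\frac{d_\alpha^2}{\nu(\alpha)}\sum_\alpha\nu(\alpha)y_\alpha^*\le2\Psi\sum_\alpha d_\alpha\sqrt{y_\alpha}.\qquad∎$$

**Table 1.** The noise for tables with many categories.

> 1. Compute $\Psi$ and the weights $y$ of Lemma 3.
> 2. For each $\alpha\in\mathcal A$, draw an array $G_\alpha$ on $\Omega_\alpha$ with independent standard Gaussian entries.
> 3. For each $T\in\mathcal T$, draw an array $u^T$ on $\Omega_T$ with independent $\mathrm{DL}(2h_T)$ entries.
> 4. Put $W_\alpha=G_\alpha+\sqrt{y_\alpha}\sum_{T\supseteq\alpha}(u^T)_\alpha$.
> 5. Return $Z_\alpha=5\Psi W_\alpha/(\epsilon d_\alpha)$ for $\alpha\in\mathcal A$.

**Theorem 2.** *If the variables have many categories, then for all $\mathcal A$, $\epsilon>0$ and $\delta\in(0,1)$,*

$$\mathrm{Err}(\epsilon,\delta)\lesssim\frac{\Psi+\log(1/\delta)}\epsilon.$$

*Proof.* Let $v_{T,x_T}$ have entry $\sqrt{y_\alpha}$ in cell $x_\alpha$ of each margin $\alpha\subseteq T$, and zeros elsewhere. Then $W=G+\sum u^T(x_T)v_{T,x_T}$ and $|v_{T,x_T}|^2=y(T)\le h_T$.

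By Lemma 3, shifting $Z$ by $(e_x)_{\mathcal A}$ amounts to shifting $W$ by $\frac\epsilon{5\Psi}\sum_T\nu_Tv_{T,x_T}$. Lemma 2 bounds the change in log-density by $\frac\epsilon{5\Psi}\sum_T\frac52\nu_Th_T\le\epsilon$. So $Z$ is $\epsilon$-private.

For fixed $\alpha$, the cells of $W_\alpha$ are independent. Use (3), then the bounds $y_\alpha\le1$ and $e^{-2h_T}\le R^2/d_T^2$ together with Lemma 3, and finally (6):

$$\log\mathbb Ee^{\pm W_\alpha(x_\alpha)}\lesssim1+\sum_{T\supseteq\alpha}y_\alpha\frac{d_T}{d_\alpha}e^{-2h_T}\le2+\Lambda^2\sum_{T\supsetneq\alpha}\frac{d_\alpha}{d_T}\le3.$$

Chernoff's bound now gives $P(\|W_\alpha\|_1>Cd_\alpha)\le e^{-d_\alpha}$. By (6), these probabilities sum to less than $1/2$, and Lemma 1 applies. ∎

The same exponential moment shows that

$$\mathbb EZ_\alpha(x_\alpha)^4\lesssim\big(\Psi/(\epsilon d_\alpha)\big)^4.\tag{7}$$

## 6 Optimality of the Differential Privacy Mechanisms

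The term $\log(1/\delta)/\epsilon$ is always necessary, by a standard argument. If the error is at most $E$, comparing the empty table with $(\lfloor2E\rfloor+1)e_x$ gives $1-\delta\le e^{\epsilon(2E+1)}\delta$. Thus $E\gtrsim\log(1/\delta)/\epsilon$ for $\epsilon\le1$ and $\delta\le1/20$. We therefore concentrate on the leading terms.

### 6.1 An Inequality for All Private Mechanisms

Let $f$ be a random table with independent entries, where $P(f(x)=n)\propto e^{-\epsilon n}$ for $n\ge0$. Let $O$ be the output of an $\epsilon$-differentially private mechanism on $f$, and put

$$s_\omega^2=\mathbb E\big|\hat f(\omega)-\mathbb E[\hat f(\omega)\mid O]\big|^2.$$

The next proof bounds the posterior mean of a score, in the spirit of fingerprinting and score attacks [4,5]. It then tests this mean against the exponential of a Gaussian field. A related second-moment argument appears in the work of Bilyk et al. [3] on small ball probabilities.

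**Lemma 4.** *Let $\phi:\Omega\to[0,\infty)$ satisfy $\phi_{-\omega}=\phi_\omega$. Put $z=\sum_{p\ge0}\phi^{*p}/p!$, where $*$ is convolution on $\Omega$. Then*

$$\sum_\omega\frac{\phi_\omega}{1+2s_\omega\sqrt{z_\omega}}\le4\epsilon.$$

*Proof.* Put $b_\omega=\sqrt{\phi_\omega}/(1+2s_\omega\sqrt{z_\omega})$. Independently of $(f,O)$, draw $g$ with density proportional to $\exp(-\frac12\sum|g_\omega|^2)$ on the real vector space of complex sequences with $g_{-\omega}=\overline{g_\omega}$. Define $Y_\omega=b_\omega\hat f(\omega)+g_\omega$ and the real fields

$$H(x)=\sum_\omega b_\omega g_\omega\chi_\omega(x),\qquad\mu(x)=\exp\Big(\sum_\omega\sqrt{\phi_\omega}g_\omega\chi_\omega(x)-\tfrac12\sum_\omega\phi_\omega\Big).$$

Replace $f$ by $f+e_x$ while keeping $Y$ fixed. This multiplies the Gaussian density by $\exp(H(x)-\frac12\sum b_\omega^2)$. The prior and the law of $O$ each change by a factor of at most $e^\epsilon$. Since $f\mapsto f+e_x$ is injective, summing over $f$ gives

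$$\mathbb E\Big[\exp\Big(H(x)-\tfrac12\sum b_\omega^2\Big)\Bigm|O,Y\Big]\le e^{2\epsilon}.$$

By Jensen's inequality, $\bar H(x):=\mathbb E[H(x)\mid O,Y]\le2\epsilon+\frac12\sum b_\omega^2$ for every $x$.

Gaussian integration gives

$$\mathbb E\mu(x)=1,\qquad\mathbb EH(x)\mu(x)=\sum b_\omega\sqrt{\phi_\omega},\qquad\mathbb E\mu(x)\mu(x')=\sum z_\omega\chi_\omega(x-x').$$

The last identity says that the coefficient of $\chi_\omega$ in $\mu$ has second moment $z_\omega$. The coefficient of $\chi_\omega$ in $H-\bar H$ is $-b_\omega^2(\hat f(\omega)-\mathbb E[\hat f(\omega)\mid O,Y])$, whose second moment is at most $b_\omega^4s_\omega^2$.

Average $H\mu=\bar H\mu+(H-\bar H)\mu$ over $x$ and take expectations. Since $\mu\ge0$, Parseval and Cauchy-Schwarz give

$$\sum b_\omega\sqrt{\phi_\omega}\le2\epsilon+\sum b_\omega^2\big(\tfrac12+s_\omega\sqrt{z_\omega}\big)=2\epsilon+\tfrac12\sum b_\omega\sqrt{\phi_\omega}.\qquad∎$$

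Say that an estimator $\tilde f$ of the margins has *quadratic error* $E$ if $d_\alpha\mathbb E\|\tilde f_\alpha-f_\alpha\|_2^2\le E^2$ for all $\alpha$ and all tables $f$. By (1), this implies

$$\sum_{\omega\preceq\alpha}s_\omega^2\le E^2\qquad(\alpha\in\mathcal A).\tag{8}$$

Our own mechanisms let us pass from quadratic error to the $L_1$ error of Definition 2.

**Lemma 5.** *Suppose that some $\epsilon$-private noise has $\mathbb EZ_\alpha(x_\alpha)^4\le(U/d_\alpha)^4$ in every cell. Suppose also that no $2\epsilon$-differentially private estimator has quadratic error below $\kappa U$. Then $\mathrm{Err}(\epsilon,\delta)\ge\kappa^3U/16$ for $\delta\le\kappa^4/256$.*

*Proof.* Let $w$ have error $E$ as in Definition 2, and release $f_{\mathcal A}+Z$ independently. In each cell of margin $\alpha$, project $w_\alpha$ onto the interval of radius $\tau=4U/(\kappa d_\alpha)$ about $f_\alpha+Z_\alpha$. This estimator is $2\epsilon$-differentially private.

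If $|Z_\alpha|\le\tau$ in the cell, its error there is at most $\min\{|w_\alpha-f_\alpha|,2\tau\}$. Otherwise its squared error is at most $4Z_\alpha^4/\tau^2$. Summing over cells gives

$$\kappa^2U^2\le\frac{8UE}\kappa+\frac{64U^2\delta}{\kappa^2}+\frac{\kappa^2U^2}4,$$

and the claim follows. ∎

We shall also use the following *cancellation bound*. A non-empty sum of independent, uniformly chosen non-zero elements of $\mathbb Z_q$ vanishes with probability at most $1/(q-1)$.

### 6.2 Arbitrary Margins of Tables with Many Categories

**Theorem 3.** *There is an absolute constant $\delta_0>0$ with the following property. If the variables have many categories, then for every $\mathcal A$, $0<\epsilon\le1$ and $0<\delta\le\delta_0$,*

$$\mathrm{Err}(\epsilon,\delta)\asymp\frac{\Psi+\log(1/\delta)}\epsilon.$$

*Proof.* By Theorem 2, (7) and Lemma 5, it suffices to show that the quadratic error satisfies $E\gtrsim\Psi/\epsilon$ for $\epsilon\le2$.

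Take $y$ from Lemma 3 and put $\psi_\alpha=y_\alpha/6+16d_\alpha^2/R^2$. Then

$$S:=\sum_\alpha d_\alpha\sqrt{\psi_\alpha}\ge\max\{4R,\Psi/5\}.$$

Define $\phi$ by spreading $\psi_\alpha$ evenly over the frequencies whose support is exactly $\alpha$. By (6), there are at least $d_\alpha/2$ of them. Let $\zeta_\alpha$ be the sum of $z_\omega$ over these frequencies. Lemma 4, Jensen's inequality, Cauchy-Schwarz and (8) give

$$\sum_\alpha\frac{\psi_\alpha}{1+4E\sqrt{\zeta_\alpha}/d_\alpha}\le4\epsilon.$$

By Cauchy-Schwarz again, $S^2\le4\epsilon(R^2+4E\sum_\alpha d_\alpha\sqrt{\zeta_\alpha})$. As $4\epsilon R^2\le S^2/2$, it remains to prove

$$\sum_\alpha d_\alpha\sqrt{\zeta_\alpha}\lesssim S.\tag{9}$$

Consider $p\ge1$ independent frequencies with prescribed supports in $\mathcal A$, and let $T$ be the union of these supports. Their sum has support $\alpha$ only if $T\supseteq\alpha$ and every coordinate in $T\setminus\alpha$ cancels. By the cancellation bound and (6), this has probability at most $2d_\alpha/d_T$. Hence

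$$\zeta_\alpha\le2\sum_{T\supseteq\alpha}\frac{d_\alpha}{d_T}\big(e^{\psi(T)}-1\big)\lesssim\sum_{T\supseteq\alpha}\frac{d_\alpha}{d_T}\,\psi(T)\,x_T^{-1/6},$$

where $x_T=d_T^*/d_T$ and we used $\psi(T)\le16+h_T/6$. The term $T=\alpha$ of the last sum is $\psi_\alpha$. Call the sum of the other terms $\zeta'_\alpha$.

For $T\in\mathcal T\setminus\mathcal A$ we have $\Lambda^2\le x_T^{-1/3}$. By (6) and Lemma 3,

$$\sum_{\alpha\subseteq T}\frac{d_\alpha}{d_T}\le2x_T^{5/6},\qquad\psi(T)\lesssim\frac{\Lambda^2}{R^2}\sum_{\alpha\subseteq T}d_\alpha^2\le\frac{2\Lambda^2(d_T^*)^2}{R^2}x_T^{-1/6}.$$

Therefore $\sum_\alpha\zeta'_\alpha\lesssim\sum_Tx_T^{1/6}(d_T^*/R)^2$. Group the sets $T$ according to a margin attaining $d_T^*$. Then (6) bounds this sum by $2\sum_\alpha d_\alpha^2/R^2=2$. It follows that $\sum_\alpha d_\alpha\sqrt{\zeta'_\alpha}\lesssim R$, which proves (9). ∎

*Example 1.* Consider a $q^k$ table with many categories and the model of no $k$-factor interaction. Its sufficient statistics are the $k$ margins of order $k-1$. The constraints are $y_\alpha\le1$ and $\sum_\alpha y_\alpha\le1+\log q$, so

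$$\Psi=q^{k-1}\sqrt{k\min\{k,1+\log q\}}.$$

### 6.3 All Margins of a Given Order

Now let $k_j=q\ge2$ for all $j$, and let $\mathcal A$ consist of all sets of size $r$, where $1\le r\le k$. Put

$$Q=q-1,\quad t=k-r,\quad L=\binom kr,\quad\ell=1+t\log\Big(1+\frac{qt}k\Big),\quad M_j=Q^j\sqrt{\binom kj\binom rj}.$$

**Theorem 4.** *We have $\Gamma=\sum_{j=0}^rM_j$. There is an absolute constant $\delta_0>0$ such that, for all $q,k,r$, all $0<\epsilon\le1$ and all $0<\delta\le\delta_0$,*

$$\mathrm{Err}(\epsilon,\delta)\asymp\frac{\Gamma\sqrt{\min\{L,\ell\}}+\log(1/\delta)}\epsilon.$$

*Proof.* Let $\pi_\omega$ be the probability that $\omega\preceq\alpha$ for a uniform $\alpha\in\mathcal A$. It equals $\binom rj/\binom kj$ when $\omega$ has $j$ non-zero coordinates. For any probability vector $a$,

$$\max_\alpha\sum_{\omega\preceq\alpha}\frac1{a_\omega}\ge\sum_{\mathcal B}\frac{\pi_\omega}{a_\omega}\ge\Big(\sum_{\mathcal B}\sqrt{\pi_\omega}\Big)^2.$$

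Equality holds for $a\propto\sqrt\pi$, which is the weighting of [14,18]. Hence $\Gamma=\sum\sqrt{\pi_\omega}=\sum_jM_j$.

*Upper bound.* Since $\pi_\omega\ge1/L$ on $\mathcal B$, we have $|\mathcal B|\le\Gamma\sqrt L$. Hölder's inequality gives $q^{3r}=(\sum\pi_\omega)^3\le\Gamma^2\sum\pi_\omega^2$. For independent uniform $\alpha,\alpha'$, we have $\sum\pi_\omega^2=\mathbb Eq^{|\alpha\cap\alpha'|}$. Therefore

$$\frac{q^{k+r}}{\Gamma^2}\le\mathbb Eq^{k-|\alpha\cup\alpha'|}\le\sum_i\binom tiQ^i\Big(\frac tk\Big)^i=\Big(1+\frac{Qt}k\Big)^t.$$

So $\lambda\le\ell$, and Theorem 1 gives the upper bound.

*Lower bound.* For $I\subseteq\{0,\dots,r\}$, let $\mathcal B_I$ be the set of frequencies whose support size lies in $I$, and put $\Gamma_I=\sum_{j\in I}M_j$. For $\rho\ge16$, take

$$\phi_\omega=\rho\sqrt{\pi_\omega}/\Gamma_I\ \text{ on }\mathcal B_I,\qquad\phi_\omega=0\ \text{ elsewhere}.$$

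Suppose that

$$\Gamma_I\gtrsim\Gamma,\qquad\rho\gtrsim\ell,\qquad\sum_{\omega\in\mathcal B_I}z_\omega\lesssim\rho.\tag{10}$$

Averaging (8) over $\alpha$ gives $\sum\pi_\omega s_\omega^2\le E^2$. Lemma 4, Jensen's inequality and Cauchy-Schwarz then yield $\rho\le4\epsilon(1+CE\sqrt\rho/\Gamma)$. For $\epsilon\le2$, this forces quadratic error $E\gtrsim\Gamma\sqrt\ell/\epsilon$. By (4) and Lemma 5, (10) therefore implies the lower bound.

Let $\ell_0$ be a large absolute constant. There are four cases.

1. *$\ell\le\ell_0$.* Then (10) holds with $I=\{0,\dots,r\}$ and $\rho=16$, because $\sum z_\omega=e^{16}$.

2. *$\ell>\ell_0$ and $q\ge\Lambda^6$.* Take $y_\alpha=\min\{L,\ell\}/(2L)$. Convexity in $i$ gives $\binom{r+i}r\le1+Li/t$ for $0\le i\le t$. Also $\ell\le2t\log q$, so $y$ is feasible. Since $\Gamma\le q^r\sqrt L$, we get $\Psi\gtrsim\Gamma\sqrt{\min\{L,\ell\}}$, and Theorem 3 applies.

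3. *$\ell>\ell_0$, $q<\Lambda^6$ and $r=1$.* Here $k$ is large and $\Gamma\sqrt L\le qk$. We use a packing argument as in [12]. For $i\le\lfloor q/2\rfloor$, draw a record uniformly from $\{2i-2,2i-1\}^k$ and insert $n=\lfloor k/(16\epsilon)\rfloor$ copies of it. Guess each of its coordinates from the larger of the two corresponding released counts. A wrong guess contributes at least $n$ to the error of that margin.

   Compare with the table from which these $n$ copies are deleted. The probability of at most $k/4$ wrong guesses for record $i$ is at most $e^{\epsilon n}e^{-k/8}\le1/4$. With probability at least $1/2$, at least half of the records therefore have more than $k/4$ wrong guesses. Some margin then has error at least $n\lfloor q/2\rfloor/8\gtrsim qk/\epsilon$.

4. *$\ell>\ell_0$, $q<\Lambda^6$ and $r\ge2$.* This case is Lemma 6 below. ∎

**Lemma 6.** *If $r\ge2$, $q<\Lambda^6$ and $\ell>\ell_0$, then (10) holds for some $I$ and some $\rho\ge16$.*

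*Proof.* The hypotheses give $\log q\lesssim\log k$ and $\ell\lesssim t\log q$. In particular, $k$ is large.

Fix $C_0=(4e)^4$ and $\kappa=1/(16C_0)$. Next choose a small $\eta\le\kappa/128$. We take $\rho=c\ell$ with $c$ small, and finally choose $\ell_0\ge16/c$ large. All these constants are absolute.

*Step 1: the set $I$.* The ratio

$$\frac{M_{j+1}}{M_j}=\frac{Q\sqrt{(k-j)(r-j)}}{j+1}$$

decreases in $j$. Let $m$ be the first $j$ at which it is below one, so that $2\le m\le r$. Put $n=k-m\ge t$ and $x=n-k/q$. We claim that

$$t/8\le x\le t,\qquad n\le2t^2.\tag{11}$$

The ratio at $m$ gives $Q(n-t)<m+1$, so $x\le t$. The ratio at $m-1$ gives $Q(n+1-t/2)\ge m$, so $x\ge t/8$ when $t\ge4$. When $t\le3$, large $\ell$ forces $k/q\le t/2$, so $x\ge t/2$. Finally, $\ell\ge2$ gives $k/q\le t^2$. This proves (11).

Let $h=\min\{m,t\}$. Beyond distance $h$ from $m$, each step away from $m$ multiplies $M_j$ by at most $1-1/(8h)$. When $h=m$, this follows from the denominator $j+1$. When $h=t$, it follows from the factor $\sqrt{k-j}$ and $n\le2t^2$.

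The indices within distance $h$ of $m$ thus carry a constant fraction of $\Gamma$. By unimodality, so does

$$I=\{j\le r:|j-m|\le\eta h\}.$$

Put $J=\max I\le2m$. Every $j\in I$ satisfies $j\ge0.9J$ and $j\ge J-2\eta t$.

Let $W_p$ be the sum of $p$ independent frequencies with law $\phi/\rho$. Let $S_1,\dots,S_p$ be their supports and $V$ their union. Let $F_p$ be the event that $W_p$ has at most $J$ non-zero coordinates. Since $0\notin I$, it remains to show that

$$\sum_{p\ge2}\frac{\rho^p}{p!}P(F_p)\lesssim\rho.\tag{12}$$

We condition on the sizes $j_i=|S_i|\in I$. All bounds below are uniform in these sizes.

*Step 2: two tail bounds.* Let $X_i$ be the number of zero coordinates of $W_i$, minus $k/q$. Suppose that $W_{i-1}$ has $n'$ zeros, of which $Y$ lie in $S_i$. Then $Y$ is hypergeometric, and $W_i$ has $n'-Y+\mathrm{Bin}(j_i-Y,1/Q)$ zeros. Hence

$$X_i=\theta_iX_{i-1}+\Delta_i,\qquad\theta_i=1-\frac{qj_i}{Qk}\in\Big[0,1-\frac m{2k}\Big],$$

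where the $\Delta_i$ are martingale differences.

Hoeffding's bound for sampling without replacement [13], applied to $S_i$ or its complement, gives $\log\mathbb Ee^{s(Y-\mathbb EY)}\le s^2\min\{j_i,k-j_i\}/8$. The binomial has mean at most $j_i/Q\le\min\{j_i,k-j_i\}$. So for $|s|\le1$, the conditional log-moment generating function of $\Delta_i$ is $\lesssim s^2\min\{m,n\}$.

Summing a geometric series, the log-moment generating function of $X_p-\theta_2\cdots\theta_pX_1$ is $\lesssim s^2\min\{m,n\}k/m\le2s^2n$.

By (11), $0\le X_1\le(1+8\eta)x$, whereas $F_p$ requires $X_p\ge(1-8\eta)x$. If $(p-1)m\ge\kappa k$, then $\theta_2\cdots\theta_p\le e^{-\kappa/2}$, and $F_p$ requires a deviation of at least $\kappa x/8$. This has probability at most $e^{-c't^2/n}$.

Put $\tau=qt/k$ and $\tau_0=(2e/\eta)^2$. Since $t^2/n\ge t\tau/(1+\tau)$, we obtain, after decreasing $c'$,

$$P(F_p)\le e^{-c'\ell}\qquad\text{if }\tau\le\tau_0\text{ and }(p-1)m\ge\kappa k.\tag{13}$$

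Given the supports, the coordinates in $V$ cancel independently, each with probability at most $1/Q$. Chernoff's bound therefore gives

$$P(F_p,\ |V|\ge J+\eta t)\le\Big(\frac{2e}{\eta\tau}\Big)^{\eta t}\le e^{-c'\ell}\qquad\text{if }\tau>\tau_0.\tag{14}$$

For $c\le c'$, the events covered by (13) or (14) contribute at most $e^{\rho-c'\ell}\le1$ to (12).

*Step 3: the case $m\ge\kappa k$.* By (13) and (14), we need only treat $\tau>\tau_0$ and the event $|V|<J+\eta t$. In this case $n\le2t$.

Fix $t$ coordinates outside $S_1$. On the event in question, each of $S_2,\dots,S_p$ avoids all but at most $3\eta t$ of them. A given set of $u$ coordinates is avoided with probability at most $b^u$, where $b=\min\{1-\kappa/2,3t/k\}$. For small $\eta$, the number of possible exceptional subsets is at most $(1-\kappa/2)^{-t/4}$. Thus

$$P(|V|<J+\eta t)\le(b^{t/2})^{p-1}.$$

Treating $t\ge\sqrt k$ and $t<\sqrt k$ separately shows that $b^{t/2}\lesssim1/(t\log k)\lesssim1/\ell$. This proves (12).

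*Step 4: the case $m<\kappa k$.* If $|V|\ge8\kappa k$, then $|V|\ge J+\eta t$ and $(p-1)m\ge\kappa k$. So (13) or (14) applies.

Consider $|V|=v<8\kappa k$, and put $g=\sum_ij_i-v$. On $F_p$, at most $J$ coordinates are covered exactly once, so $\sum_ij_i\ge2v-J$. Consequently

$$g\ge\tfrac12\Big(\sum_ij_i-J\Big)\ge0.4(p-1)J,\qquad v\le g+J\le4g.$$

A union bound over $V$ and over the coordinates that cancel gives

$$P(F_p,|V|=v)\le\binom kv\Big(\frac vk\Big)^{\sum j_i}2^vQ^{-(v-J)_+}\le2^{-v}Q^{-(v-J)_+}\Big(\frac{C_0v}k\Big)^g.$$

Here $C_0v/k\le1/2$. We claim that the last factor is at most $\beta_v^{p-1}$, where

$$\beta_v=C\big(k^{-6/5}+(v-J)_+/k\big).$$

- Suppose $J=2$. Then every $j_i=2$ and $g\ge p-1$. If $v=2$, then $g=2(p-1)$. If $v\ge3$, then $v\le3(v-J)$.
- Suppose $J\ge3$. Then $g\ge1.2(p-1)$. If $v\ge2J$, then $v\le2(v-J)$. If $v<2J$, then $(C_0v/k)^{0.4J}\le(2C_0J/k)^{1.2}\,2^{1.2-0.4J}\lesssim k^{-6/5}$.

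This proves the claim. Since $\ell\lesssim k\log q\lesssim k\log k$, a small $c$ ensures that $\rho\beta_v\le C+\frac12(v-J)_+\log q$. Using $\sqrt q\le3Q/2$, the remaining contribution to (12) is at most

$$\rho\sum_v2^{-v}Q^{-(v-J)_+}e^{\rho\beta_v}\lesssim\rho\sum_v(3/4)^v\lesssim\rho.\qquad∎$$

*Example 2.* For binary tables and $\delta=\delta_0$, the optimal error is of order

$$\frac\Gamma\epsilon\Big(1+\frac{k-r}{\sqrt k}\Big).$$

It stays within a constant of the Gaussian benchmark $\Gamma/\epsilon$ exactly when $k-r=O(\sqrt k)$.

For $r=k/2$, Stirling's formula gives the rate $\sqrt k\,(27/4)^{k/4}/\epsilon$, whose exponential base is about $1.61$. The base is about $1.68$ for Laplace noise on every cell, $2$ for the norm mechanism in part (a) of Theorem 1, and $4$ for the bound (2).

## 7 Conclusions

We have improved the accuracy guarantee of Yang, Fienberg and Rinaldo [19] for all tables. We have also determined the best possible guarantee, up to absolute constants, for arbitrary margins of tables with many categories and for all $r$-way margins of any $q^k$ table. In these settings, the error that remains is imposed by $\epsilon$-differential privacy itself.

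The results have three limits. First, we do not determine the optimal error for arbitrary margins when some variables have few categories. Second, we make no claim about running time; in particular, Lemma 1 uses an integer program where [1,19] use a linear one. Third, Definition 2 asks for a guarantee over all sample sizes, so for small samples the size-dependent bounds of [11,20] can be better.
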